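\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tP}{\mathrm{P}}
\newcommand{\tE}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The overhead of tracking one connection\\ in a dynamic triangular network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a box of side $2n$ in the triangular lattice whose nodes open and close as independent Markov chains, with probabilities $u$ and $d$ per step. The task is to track a single bit: whether two opposite sides of the box are connected. Each node sees a neighbourhood of fixed radius. Protocols may be interactive and randomised, messages are broadcast and may have any length, and silence is free.

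Our main result determines the overhead up to a constant factor, for large $n$ and for $u+d$ below a threshold $n^{-1/2+o(1)}$. Every protocol that beats the best constant guess by a fixed margin (which is possible only near the percolation threshold) sends at least a constant times $(u+d)n^2$ messages per step. This is the order of the cost of announcing every change in the network.

The entropy rate of the bit can be smaller by a factor $n^{5/4-o(1)}$. The entropy rate of the connection state, which measures the overhead on a line, therefore does not measure it in this network.
\end{abstract}

\section{Introduction}

A network whose components fail and recover must spend part of its capacity on finding out what is connected. Gallager \cite{Gal} proposed to bound such protocol traffic by information theory. Ajanki and Knowles \cite{AK} did so for a line of Markov links. They took the overhead to be the entropy rate of the connection state, computed it exactly, and named more complex topologies as the main challenge. Entropy rates have since been used in the same role for wireless networks \cite{Cika}. On a line a node can compute its connection state from that of its neighbour, so nothing else has to be sent. In a network with cycles the answer must also be \emph{found}, and the entropy rate says little about what that costs.

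In this paper we determine this cost, up to a constant factor, for a slowly changing triangular network with node failures. We ask for only one bit of connection state, and only for a fixed advantage over guessing. Even so, an average of order $n^2$ messages must be sent in each relaxation time (Theorem \ref{thm:rate}). The reason is that a positive fraction of all nodes has to speak (Theorem \ref{thm:window}). A single snapshot behaves differently: at the critical point it can be decided by asking only $n^{7/4+o(1)}$ nodes \cite{SS,PSSW}.

The proof compares two properties of the time average of a connectivity observable. It responds strongly to the density of open nodes, and it fluctuates very little. A protocol that hears from few nodes cannot reproduce both. This forces such a protocol to miss almost all the nodes on which connectivity depends, and noise sensitivity then makes its transcript useless.

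The closest earlier results concern a single snapshot. Peres, Schramm, Sheffield and Wilson \cite{PSSW} deduced a lower bound of $n^{3/2+o(1)}$ queries from an inequality of O'Donnell and Servedio \cite{OS}. Our Lemma \ref{lem:response} takes from that inequality the idea of correlating with the sum of the inputs; Fisher information bounds for distributed estimation \cite{BHO} are related. Galicza and Pete \cite{GP} proved that a set of $o(n^2)$ nodes \emph{chosen in advance} gives no clue about a snapshot. They asked whether the adaptive bound of \cite{PSSW} persists for every positive clue, and the case $u+d=1$ of Theorem \ref{thm:window} shows that it does. Message lower bounds for tracking counts under adversarial inputs belong to the theory of distributed monitoring \cite{CMY,HYZ}. Our percolation inputs come mainly from Garban, Pete and Schramm \cite{GPS1,GPS2,GPS3} and from Tassion and Vanneuville \cite{TV}.

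Section \ref{sec:model} defines the network and the protocols and lists the known estimates that we use. Section \ref{sec:cost} states and proves the bounds, and gives a hierarchical network for which their analogue fails. Two percolation lemmas are proved in the appendices.

\section{The model}\label{sec:model}

We represent the triangular lattice as $\mathbb Z^2$, with $x$ adjacent to $x\pm(1,0)$, $x\pm(0,1)$ and $x\pm(1,1)$. Distances are taken in the supremum norm, $\Lambda_k(x)$ is the ball of radius $k$ about $x$, and $\Lambda_k:=\Lambda_k(0)$. The network is $\Lambda_n$. It has at most $9n^2$ nodes.

The state of node $x$ at time $t\ge1$ is $X_t(x)\in\{0,1\}$, where $1$ means open. The states of different nodes are independent stationary Markov chains. A closed node opens with probability $u>0$ and an open node closes with probability $d>0$. We assume $u+d\le1$ and put
\[
\eps:=u+d,\qquad p:=u/\eps,\qquad m:=\lceil 1/\eps\rceil .
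\]
Thus $p$ is the density of open nodes, $m$ is the relaxation time, and $1\le m\eps\le2$. We realise the chains through uniform labels $U_t(x)\in[0,1]$, each of which is refreshed with probability $\eps$ at every step:
\[
X_t(x)=\ind\{U_t(x)\le p\},\qquad \omega_t(x):=\ind\{U_t(x)\le 1/2\}.
\]
The critical configuration $\omega_t$ is used only in the proofs.

Let $f$ be the indicator that an open path in $\Lambda_n$ joins the left side to the right side. The bit to be tracked is $F_t:=f(X_t)$, and $\theta:=\tP[F_t=1]$. The best constant guess errs with probability $\min\{\theta,1-\theta\}$.

\subsection{Protocols}

Fix an integer $r\ge0$. A \emph{protocol of radius $r$} obeys the following rules.
\begin{itemize}
\item[(i)] At time $t$, node $x$ knows the states up to time $t$ of all nodes in its \emph{view} $\Lambda_r(x)\cap\Lambda_n$. All nodes share a random seed $\Sigma$, independent of the labels.
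\item[(ii)] Each step consists of finitely many slots. The owner of a slot is determined by $\Sigma$ and the transcript $\Pi$ of the earlier slots. On the basis of all that it knows, the owner either stays silent or sends a finite bit string. Every node hears the outcome at once, whatever the states of the nodes.
\item[(iii)] A fixed node issues an estimate $\widehat F_t$ of $F_t$ by time $t+m$.
\end{itemize}
Protocols that relay messages between neighbours, with losses determined by the local states as in \cite{AK}, can be simulated under these rules. Our lower bounds therefore apply to them.

The error rate and the message rate are
\[
\mathscr E:=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\tP[\widehat F_t\ne F_t],\qquad
\mathscr C:=\limsup_{T\to\infty}\frac1T\,\tE[\text{number of messages up to time }T].
\]
We write $\mathscr H(\Pi)$ for the upper entropy rate of the transcript given $\Sigma$, in bits per step.

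A \emph{window protocol} is the one-shot version. Each node knows from the outset the states in its view at all times $1,\dots,m$, and there is a single finite sequence of slots. We denote by $J$ the set of nodes that send at least one message.

\subsection{Probabilities related to the crossing event}

For $1\le k\le l$, an \emph{arm} of the annulus $\Lambda_l(x)\setminus\Lambda_{k-1}(x)$ is a path in it, wholly open or wholly closed, from a neighbour of $\Lambda_{k-1}(x)$ to distance $l$ from $x$. Let $A(x;k,l)$ be the set of configurations with four disjoint arms that are alternately open and closed. For $l<k$ it is the set of all configurations. Its probability at density $1/2$ is $\alpha(k,l)$, and
\[
\alpha(l):=\alpha(1,l),\qquad I(l):=l^2\alpha(l),\qquad \ell(s):=\min\{k\ge1: I(k)\ge1/s\}.
\]
Let $X$ have independent states of density $p$, and obtain $X^s$ by resampling each state with probability $s$. Set
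\[
\pi^p_{k,l}(s):=\tP[X\in A(0;k,l),\ X^s\in A(0;k,l)].
\]
The letters $c,C$ denote positive constants that may change from line to line. We use four known facts, in which the shape of the boxes affects only the constants.

\begin{itemize}
\item[(F1)] \emph{Exponent and quasi-multiplicativity} \cite{SW,Nol}. We have $\alpha(n)=n^{-5/4+o(1)}$. For $k\le l$, the probability $\alpha(k,l)$ is comparable to $\alpha(l)/\alpha(k)$, and
\[
c\,(k/l)^{13/10}\le\alpha(k,l)\le C\,(k/l)^{6/5}.
\]

\item[(F2)] \emph{Near-critical arms} \cite[Prop.~1.3]{GPS3}, \cite{Kes,DSV}. Let $\omega^-\le\omega^+$ be random configurations such that the pairs $(\omega^-(x),\omega^+(x))$ are i.i.d.\ and both densities are within $K/I(n)$ of $1/2$. Let $W(x;k,l)$ be the event that some configuration between $\omega^-$ and $\omega^+$ lies in $A(x;k,l)$. Then
\[
\tP[W(x;k,l)]\le C_K\,\alpha(k,l),\qquad k\le l\le n.
\]
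At any density within $K/I(n)$ of $1/2$, the same annulus has three disjoint arms, not all in the same state, with probability at most $C_K(k/l)^{1/2}$. (The exponent of this event is $2/3$ \cite{SW}.)

\item[(F3)] \emph{Critical window} \cite{Kes,Nol}. For each $a>0$ there is a $K$ such that $a\le\theta\le1-a$ implies
\begin{equation}\label{window}
|p-1/2|\le K/I(n).
\end{equation}
Under \eqref{window} the Russo--Seymour--Welsh bounds hold up to scale $n$. Consequently \cite[Appendix~A]{SSm}, the left-right crossing events of $\Lambda_n$ and $\Lambda_{n-\lfloor\rho n\rfloor}$ differ with a probability that tends to $0$ as $\rho\to0$, uniformly in large $n$ and in such $p$.

\item[(F4)] \emph{Critical decorrelation} \cite[Thm.~1.3]{TV}. If $\ell(s)\le k\le l$, then $\pi^{1/2}_{k,l}(s)\le C\alpha(k,l)^2$.
\end{itemize}
By (F1) and the definition of $\ell$, for $s\in(0,1]$,
\begin{equation}\label{dyadic}
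\ell(s)\ge k\quad\Longrightarrow\quad s\le C/I(k).
\end{equation}

For a function $\varphi$ of the configuration, $\partial_x\varphi$ is its value with $x$ open minus its value with $x$ closed. We call $x$ \emph{pivotal} if $\partial_x\varphi\neq0$. Let $\hat\varphi(S)$ be the coefficients of $\varphi$ in the orthonormal product basis for density $p$. Expansion in this basis gives
\[
p(1-p)\,\tE[\partial_x\varphi(X)\partial_x\varphi(X^s)]=\sum_{S\ni x}(1-s)^{|S|-1}\hat\varphi(S)^2 .
\]
Hence, for any set $V$ of nodes,
\begin{equation}\label{fourier}
\sum_{\emptyset\ne S\subseteq V}|S|(1-s)^{|S|-1}\hat\varphi(S)^2
\le\frac14\sum_{x\in V}\tE[\partial_x\varphi(X)\,\partial_x\varphi(X^s)].
\end{equation}

\section{Overhead cost: the number of nodes that must speak}\label{sec:cost}

\subsection{Bounds for the message rate}

\begin{theorem}\label{thm:rate}
For every $r\ge0$ and $a>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $p\in(0,1)$ and $\eps\le n^2\alpha(n)^2$. Then every protocol of radius $r$ with $\mathscr E\le\min\{\theta,1-\theta\}-a$ satisfies
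\[
\mathscr C\ge c\,\eps n^2\qquad\text{and}\qquad\mathscr H(\Pi)\ge c\,\eps n^2 .
\]
Conversely, there is a protocol of radius $0$ that never errs and has $\mathscr C\le5\eps n^2$.
\end{theorem}

By (F1), $n^2\alpha(n)^2=n^{-1/2+o(1)}$. Some restriction on $\eps$ is necessary, since at $p=1/2$ a fresh exploration at every step costs only $n^{7/4+o(1)}$ messages.

To compare with the entropy rate of $F$, take $p=1/2$ and $\eps=1/n$. The expected number of pivotal nodes of $f$ is $n^{3/4+o(1)}$ \cite{GPS1}, so $\tP[F_1\ne F_2]\le n^{-1/4+o(1)}$. The entropy rate of $F$ is at most the binary entropy of this probability, which is at most $n^{-1/4+o(1)}$. The overhead is of order $n$.

Theorem \ref{thm:rate} follows from a statement about a single window, which holds for all $\eps\le1$.

\begin{theorem}\label{thm:window}
For every $r\ge0$ and $a>0$ there are $\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$, $p\in(0,1)$ and $\eps\in(0,1]$. If a window protocol of radius $r$ has
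\begin{equation}\label{budget}
\tE|J|\le\eta\min\{n^2,\,I(n)^2/\eps\},
\end{equation}
then
\[
\frac1m\sum_{t=1}^m\tE\,\bigl|\tP[F_t=1\mid\Sigma,\Pi]-\theta\bigr|\le a .
\]
\end{theorem}

An adaptive query algorithm for one snapshot is a window protocol with $\eps=1$. It therefore needs at least $cI(n)^2=n^{3/2+o(1)}$ queries on average to explain any fixed positive amount of the variance of $f$. This answers the question from \cite{GP} mentioned above.

\begin{IEEEproof}[Proof of Theorem \ref{thm:rate}]
For the upper bound, let every node announce its initial state and each later change. A node changes with probability $2p(1-p)\eps\le\eps/2$ per step.

For the lower bound, take $\eta$ from Theorem \ref{thm:window} with $a/2$ in place of $a$. By the assumption on $\eps$, the minimum in \eqref{budget} equals $n^2$. Choose an integer $b\ge1$ with $9e^{-b}\le\eta/4$, and let $n$ be so large that $\eta n^2\ge4$.

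We turn the given protocol into a window protocol. The new seed contains $\Sigma$ and a time $t_0$ that is uniform on $\{bm+1,\dots,bm+T\}$. Regard the window as the times $t_0,\dots,t_0+m-1$. Extend the trajectories forwards and backwards from it, using refresh times and fresh states stored in the seed. The chains are reversible, so the extended trajectories have the correct law. Each node can compute them throughout its view.

First, every node $x$ that has no refresh during the first $bm$ backward steps announces $X_{t_0}(x)$. The expected number of such nodes is at most $9n^2e^{-b}\le\eta n^2/4$. Now all states up to time $t_0-bm$ are common knowledge, so everyone can reconstruct the transcript up to that time in silence. Next the nodes run the given protocol for $(b+2)m$ steps. Finally the estimating node announces its $m$ estimates for the window in one message.

As $T\to\infty$, the upper limit of the mean error of these estimates is at most $\mathscr E$, and
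\[
\limsup_{T\to\infty}\tE|J|\le\eta n^2/2+(b+2)m\,\mathscr C .
\]
If $g$ is the conditional probability that $F_t=1$, any estimate errs with probability at least
\[
\tE\min\{g,1-g\}\ge\min\{\theta,1-\theta\}-\tE|g-\theta| .
\]
So for large $T$ the conclusion of Theorem \ref{thm:window}, with $a/2$, fails, and $\tE|J|>\eta n^2$. It follows that $\mathscr C\ge\eta\eps n^2/(4b+8)$.

For the entropy bound, modify each slot by exchanging silence with the action that is most likely given the seed and the earlier transcript. This relabelling is invertible, so the error rate is unchanged. Every message of the new protocol has conditional probability at most $1/2$, and thus contributes at least one bit to the self-information of the transcript. The new message rate is therefore at most $\mathscr H(\Pi)$, and the first bound applies to it.
\end{IEEEproof}

\subsection{What a transcript reveals}

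This subsection uses no geometry and applies to a window protocol on any finite set of nodes. Split the nodes into a \emph{public} set and \emph{blocks} of at most $M$ nodes, in such a way that no view meets two blocks. The \emph{input} of a block $B$ is the array of its labels at times $1,\dots,m$, and $\mu_B$ is its law.

Let $\mathcal G$ be generated by $\Sigma$, $\Pi$ and the labels of the public nodes. Let $\nu_B$ be the law of the input of $B$ given $\mathcal G$, and let $\xi_B\in[0,1]$ be the total variation distance between $\nu_B$ and $\mu_B$. We set $\xi_x:=\xi_B$ for $x\in B$, and $\xi_x:=0$ for public $x$.

The first lemma combines the rectangle property of communication protocols with a bound on what silence can convey.

\begin{lemma}\label{lem:product}
Given $\mathcal G$, the inputs of the blocks are independent. Moreover $\sum_B\tE\,\xi_B\le2\,\tE|J|$.
\end{lemma}

\begin{IEEEproof}
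Fix the seed and the public labels. Say that a slot belongs to $B$ if the view of its owner meets $B$. Given the earlier transcript, the outcome of such a slot depends only on the input of $B$, and the outcome of a slot belonging to no block is determined. By induction, the inputs consistent with a transcript form a product set $\prod_B\Gamma_B$. This proves independence, and shows that $\nu_B=\mu_B(\,\cdot\mid\Gamma_B)$ and $\xi_B=1-\mu_B(\Gamma_B)$.

Let $\zeta_i$ be the probability of a message in slot $i$, given the earlier transcript. Let $\zeta(B)$ be the sum of $\zeta_i$ over the slots of $B$ up to and including the first one with a message, or over all its slots if there is none. Call $B$ \emph{loud} if it has a slot with a message. Summing over the position of the first message gives $\tE\,\zeta(B)=\tP[B\text{ is loud}]$. If $B$ is not loud, then $\mu_B(\Gamma_B)=\prod_i(1-\zeta_i)$, the product being over its slots, so $\xi_B\le\zeta(B)$. Hence $\tE\,\xi_B\le2\,\tP[B\text{ is loud}]$. There are at most $|J|$ loud blocks.
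\end{IEEEproof}

The next lemma is the central inequality. It bounds what the transcript knows about the nodes that matter for an increasing function, in terms of the variance of the \emph{time average} of that function.

\begin{lemma}\label{lem:response}
Let $q\in(0,1)$ and $Y_t(x):=\ind\{U_t(x)\le q\}$. Let $\Psi$ be an increasing real function of the configuration, and put $\overline\Psi:=m^{-1}\sum_{t=1}^m\Psi(Y_t)$. For every $\kappa\in(0,1]$,
\[
\frac1m\sum_{t=1}^m\sum_x\tE[\xi_x\,\partial_x\Psi(Y_t)]
\le C\sqrt{\frac{\Var(\overline\Psi)\,\tE|J|}{\kappa}}+C\kappa\sum_x\tE\,\partial_x\Psi(Y_1),
\]
where $C$ depends only on $M$ and $q$.
\end{lemma}

\begin{IEEEproof}
Call $B$ \emph{exposed} if $\xi_B>\kappa$. Let $\mathcal F$ be generated by $\mathcal G$ and the inputs of the exposed blocks. Given $\mathcal F$ the inputs are still independent. Their laws $\nu'_B$ are point masses for exposed blocks and equal $\nu_B$ otherwise. Put
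\[
Z_x:=\frac1m\sum_{t=1}^mY_t(x),\qquad Z_B:=\sum_{x\in B}Z_x,\qquad Z:=\sum_BZ_B .
\]
If two variables take values in intervals of lengths $a_1$ and $a_2$, then changing the underlying law by $\xi$ in total variation changes their covariance by at most $3\xi a_1a_2$. Together with Lemma \ref{lem:product} this gives
\begin{equation}\label{varZ}
\Var\tE[Z\mid\mathcal F]
=\sum_B\tE\bigl[\Var_{\mu_B}Z_B-\Var_{\nu'_B}Z_B\bigr]
\le3M^2\sum_B\frac{\tE\,\xi_B}{\kappa}\le\frac{6M^2\,\tE|J|}{\kappa}.
\end{equation}

Let $v_B(\nu)$ be the covariance of $\overline\Psi$ and $Z_B$ when the input of $B$ is drawn from $\nu$ and all other labels keep their actual values. The inputs are independent both unconditionally and given $\mathcal F$. Therefore
\begin{equation}\label{totalcov}
\sum_B\tE\bigl[v_B(\mu_B)-v_B(\nu'_B)\bigr]
=\Cov(\overline\Psi,Z)-\tE\Cov(\overline\Psi,Z\mid\mathcal F)
=\Cov\bigl(\overline\Psi,\tE[Z\mid\mathcal F]\bigr).
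\end{equation}

Define $G_B:=m^{-1}\sum_t\sum_{x\in B}\max\partial_x\Psi(Y_t)$, where each maximum is over the states of the nodes in $B$. Every such choice of states has probability at least $\min\{q,1-q\}^M$, and $\partial_x\Psi\ge0$. Hence
\begin{equation}\label{GB}
\tE\,G_B\le C\sum_{x\in B}\tE\,\partial_x\Psi(Y_1).
\end{equation}
The function $\Psi(Y_t)$ is affine in $Y_t(x)$ with slope $\partial_x\Psi(Y_t)$, and
\[
\Cov(Y_t(x),Z_x)\ge\frac{q(1-q)}m\sum_{j=0}^{m-1}(1-\eps)^j\ge\frac{q(1-q)}4 .
\]
It follows that $v_B(\mu_B)\ge c\,G_B$.

If $B$ is exposed, then $v_B(\nu'_B)=0$. If it is not, then $|v_B(\mu_B)-v_B(\nu'_B)|\le3\kappa MG_B$, because the input of $B$ can change $\overline\Psi$ by at most $G_B$. From \eqref{totalcov}, \eqref{varZ} and the Cauchy--Schwarz inequality we get
\[
c\sum_B\tE[G_B;\,B\text{ is exposed}]
\le\sqrt{6M^2\Var(\overline\Psi)\,\tE|J|/\kappa}+3\kappa M\sum_B\tE\,G_B .
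\]
The left side of the lemma is at most $\sum_B\tE[\xi_BG_B]$, and $\xi_B\le\kappa+\ind\{B\text{ is exposed}\}$. Now use \eqref{GB}.
\end{IEEEproof}

For exact tracking the lemma already gives a bound for every topology. The failing components may be nodes or links.

\begin{corollary}\label{cor:general}
Let $\varphi$ be a nonconstant increasing Boolean function of the states of finitely many components, each of which sees only itself. Let $\mathcal I$ be its expected number of pivotal components. A window protocol whose transcript and seed determine $\varphi(X_1),\dots,\varphi(X_m)$ almost surely has
\[
\tE|J|\ge c(p)\,\mathcal I^2\Big/\Var\Bigl(\frac1m\sum_{t=1}^m\varphi(X_t)\Bigr).
\]
\end{corollary}

\begin{IEEEproof}
Take single components as blocks. By conditional independence, on the event that $x$ is pivotal at time $t$, the state $X_t(x)$ is almost surely constant under $\nu_{\{x\}}$. On that event $\xi_x\ge\min\{p,1-p\}$. Apply Lemma \ref{lem:response} with $q=p$, $\Psi=\varphi$ and $\kappa=\kappa(p)$ small.
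\end{IEEEproof}

\subsection{A quiet protocol misses the four-arm nodes}

We return to $\Lambda_n$. To allow errors, we apply Lemma \ref{lem:response} to functions that the protocol is not trying to compute.

\begin{lemma}\label{lem:miss}
Fix $M$ and $\delta\in(0,1/2)$, and put $l:=\lfloor\delta n\rfloor$. If $l\ge8$ and \eqref{budget} holds with $\eta\le1$, then
\[
\frac1m\sum_{t=1}^m\ \sum_{x\in\Lambda_{n-l}}\tE\bigl[\xi_x;\ \omega_t\in A(x;1,l)\bigr]\le C(M,\delta)\,\eta^{1/6}I(n).
\]
\end{lemma}

\begin{IEEEproof}
Constants may depend on $M$ and $\delta$. Let $k:=\lfloor l/4\rfloor$. Boundedly many boxes $\Lambda_k(z)$ with $z\in\Lambda_{n-l}$ cover $\Lambda_{n-l}$, so it suffices to sum over one of them. Write $Q_i:=\Lambda_{ik}(z)$ for $i=1,2,3$.

For a critical configuration $\omega$, let $-\Phi(\omega)$ be the number of open clusters of $\omega|_{Q_3}$ that meet the boundary of $Q_3$. Opening a node $x\in Q_2$ merges at most three such clusters. It merges at least two exactly when four alternating arms lead from $x$ to that boundary. Hence
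\begin{equation}\label{gradient}
0\le\partial_x\Phi\le2\cdot\ind_{A(x;1,k)}\quad(x\in Q_2),\qquad
\partial_x\Phi\ge\ind_{A(x;1,l)}\quad(x\in Q_1).
\end{equation}
The function $\Psi:=\tE[\Phi\mid\omega|_{Q_2}]$ is thus increasing. It satisfies $\partial_x\Psi=\tE[\partial_x\Phi\mid\omega|_{Q_2}]$ for $x\in Q_2$, and $\sum_x\tE\,\partial_x\Psi\le CI(n)$.

We estimate the variance of its time average. A Fourier mode of degree $i\ge1$ is multiplied in this variance by
\[
\frac1{m^2}\sum_{t,t'=1}^m(1-\eps)^{i|t-t'|}
\le\frac{2\eps}{1-(1-\eps)^i}\le2\Bigl(\eps+\frac1i\Bigr)
\le4\int_0^1(\eps+s)\,i(1-s)^{i-1}\,ds ,
\]
where we used $(1-\eps)^i\le1/(1+\eps i)$. By \eqref{fourier} and \eqref{gradient},
\[
\Var(\overline\Psi)\le Ck^2\int_0^1(\eps+s)\,\pi^{1/2}_{1,k}(s)\,ds .
\]
Let $j\le k$ be a power of two, and consider those $s$ with $j\le\min\{\ell(s),k\}<2j$. They satisfy $s\le C/I(j)$ by \eqref{dyadic}. Split the annulus at radius $\min\{\ell(s),k\}$. Using a single configuration inside, and (F4) outside when $\ell(s)\le k$, we get $\pi^{1/2}_{1,k}(s)\le C\alpha(k)^2/\alpha(j)$. Summing over the powers of two,
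\begin{equation}\label{keyvar}
\Var(\overline\Psi)\le C\eps\sum_j\frac{k^2\alpha(k)^2}{j^2\alpha(j)^2}
+Ck^2\alpha(k)^2\sum_j\frac1{j^4\alpha(j)^3}
\le C\Bigl(\eps+\frac{I(n)^2}{n^2}\Bigr).
\end{equation}
Here (F1) bounds the terms of the two sums by $C(j/k)^{2/5}$ and $Cj^{-1/10}$. The second sum converges because the four-arm exponent $5/4$ is less than $4/3$.

By \eqref{keyvar} and \eqref{budget}, $\Var(\overline\Psi)\,\tE|J|\le C\eta I(n)^2$. Lemma \ref{lem:response} with $q=1/2$ and $\kappa=\eta^{1/3}$ yields
\begin{equation}\label{psibound}
\frac1m\sum_t\sum_x\tE[\xi_x\,\partial_x\Psi(\omega_t)]\le C\eta^{1/3}I(n).
\end{equation}

It remains to pass from $\Psi$ to $\Phi$. For $x\in Q_1$ and $\beta>0$,
\[
\xi_x\,\partial_x\Phi\le\frac2\beta\,\xi_x\,\partial_x\Psi+\partial_x\Phi\cdot\ind\{\partial_x\Psi<\beta\}.
\]
The last term has expectation $\tE[\partial_x\Psi;\,\partial_x\Psi<\beta]$. The event $A(x;1,k)$ depends only on $Q_2$, so $\partial_x\Psi$ vanishes outside it, and this expectation is at most $\beta\alpha(k)$. Take $\beta=\eta^{1/6}$, sum over $x\in Q_1$, and use \eqref{gradient} and \eqref{psibound}.
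\end{IEEEproof}

\subsection{Completion of the lower bound}

We need two statements about static percolation, whose proofs are deferred to the appendices. The first is a form of the stability property of \cite[Section~8]{GPS2}.

\begin{lemma}\label{lem:stable}
In the setting of (F2), let $\omega$ be a random configuration with $\omega^-\le\omega\le\omega^+$. For $2\le2l\le L\le n$,
\[
\tP\bigl[W(x;1,L),\ \omega\notin A(x;1,l)\bigr]\le C_K\,\alpha(L)\,I(l)/I(n).
\]
\end{lemma}

The second carries the noise sensitivity theorem of \cite{GPS1} across the critical window.

\begin{lemma}\label{lem:noise}
For all $K,a>0$ there are $\rho\in(0,1/2)$ and $\lambda>0$ such that the following holds for large $n$ and all $p$ satisfying \eqref{window}. Let $X$ have density $p$. Let $D$ contain each node of $\Lambda_{n-\lfloor\rho n\rfloor}$ independently with probability $\lambda/I(n)$, independently of $X$. Then $h:=\tE[f(X)\mid D,X|_{D^{\mathrm c}}]$ satisfies $\tE|h-\theta|\le a$.
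\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:window}]
The quantity to be bounded is at most $2\min\{\theta,1-\theta\}$. We may therefore assume $a/2\le\theta\le1-a/2$. By (F3), \eqref{window} holds with $K=K(a)$, and $p\in[1/3,2/3]$ for large $n$. Take $\rho$, $\lambda$ and $D$ from Lemma \ref{lem:noise} with $a/4$ in place of $a$, with $D$ independent of the labels and the seed. Put
\[
L:=\lfloor\rho n\rfloor,\qquad V:=\Lambda_{n-L},\qquad s:=\lambda/I(n).
\]
Constants written $C$ now depend only on $r$ and $a$. In particular $sn^2\alpha(L)\le C$.

Let the blocks be the intersections of $\Lambda_n$ with a periodic array of $R\times R$ squares separated by corridors of width $2r$. The corridor nodes are public. No view meets two blocks, and for $n\ge R$ there are at most $Cn^2/R$ public nodes. The integer $R$ will be chosen below.

Fix $t$ and write $X=X_t$ and $\omega=\omega_t$. With fresh randomness we construct two configurations that equal $X$ off $D$. In $X'$, the states on $D$ are redrawn from their conditional law given $\mathcal G$, $D$ and $X|_{D^{\mathrm c}}$. In $X''$, they are redrawn independently with density $p$. Then $\tE[f(X')\mid\mathcal G]=\tE[f(X)\mid\mathcal G]$ and $\tE[f(X'')\mid\mathcal G]=\tE[h\mid\mathcal G]$. By Jensen's inequality and Lemma \ref{lem:noise},
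\begin{equation}\label{coupling}
\tE\,\bigl|\tP[F_t=1\mid\Sigma,\Pi]-\theta\bigr|\le\tP[f(X')\ne f(X'')]+a/4 .
\end{equation}

By Lemma \ref{lem:product}, both redrawings are independent over the blocks. In a block $B$ they use the time-$t$ state laws under $\nu_B$ and $\mu_B$, conditioned on the states in $B\setminus D$. The conditioning event has $\mu_B$-probability at least $3^{-R^2}$. The two conditional laws are thus within $2\cdot3^{R^2}\xi_B$ in total variation. Couple them optimally in each block. Given all labels, the seed and $D$, a block node $x\in D$ then has $X'(x)\ne X''(x)$ with probability at most $2\cdot3^{R^2}\xi_x$.

Set $(\omega^-,\omega^+)=(0,1)$ on $D$, and $(\omega^-,\omega^+)=(\min\{\omega,X\},\max\{\omega,X\})$ off $D$. This pair satisfies (F2) with $K+\lambda$ in place of $K$. Write $W_x:=W(x;1,L)$.

Suppose that $f(X')\ne f(X'')$, and change $X'$ into $X''$ one node at a time. Some $x\in D$ with $X'(x)\ne X''(x)$ is then pivotal for $f$ in a configuration between $\omega^-$ and $\omega^+$. In that configuration $x$ has four alternating arms to the sides of $\Lambda_n$, so $W_x$ occurs. The event $\{x\in D\}$ is independent of the pair $(\xi_x,\ind_{W_x})$. Therefore
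\[
\tP[f(X')\ne f(X'')]\le s\sum_{x\in V\text{ public}}\tP[W_x]+2\cdot3^{R^2}s\sum_{x\in V}\tE[\xi_x;\,W_x].
\]
By (F2) the first term is at most $C/R$. For the second, let $l=\lfloor\delta n\rfloor$ with $\delta\le\rho/4$, and split $W_x$ according to whether $\omega\in A(x;1,l)$. Apply Lemma \ref{lem:miss} to one part and Lemma \ref{lem:stable} to the other. Since $I(l)/I(n)\le C\delta^{7/10}$, the average over $t$ of $\tP[f(X')\ne f(X'')]$ is at most
\[
C/R+C(R)\,\delta^{7/10}+C(R,\delta)\,\eta^{1/6}.
\]
Choose $R$, then $\delta$, then $\eta$, so that each term is at most $a/4$. With \eqref{coupling} this proves the theorem for all large $n$.
\end{IEEEproof}

\subsection{A network in which few components need to speak}

Criticality and symmetry alone do not force an overhead proportional to the size of the network. Start from one link between two terminals. Replace every link by two parallel paths of two links, and do this $k$ times. The resulting diamond network has $N=4^k$ links, all of which play the same role in the connectivity function. In this subsection it is the links that fail, and each link reports only on itself.

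\begin{proposition}\label{prop:diamond}
Let $p=(\sqrt5-1)/2$ and $\eps\le1$. The terminals of the diamond network are connected with probability $p$. Their connectivity can be tracked without error with $\mathscr C\le C\eps N^{1-c}$, where $c,C>0$ are absolute constants.
\end{proposition}

\begin{IEEEproof}
Connectivity is a complete binary tree of NAND gates of depth $2k$, whose leaves are the links. Since $1-p^2=p$, every gate has value $1$ with probability $p$. At each step evaluate the tree from left to right as in \cite{Pea}, entering a right subtree only if its left sibling has value $1$. A polled link speaks only if it has never spoken or its state differs from the one it last announced.

A leaf reached by $i$ right turns is polled exactly when $i$ disjoint subtrees, of distinct heights and not containing it, all have value $1$. A subtree of height $j$ has $(2p)^j$ pivotal leaves on average, so it changes value in one step with probability at most $\eps(2p)^j$. The probability that the leaf is polled during a given window of $m$ steps is therefore at most
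\[
p^i+m\eps\,p^{i-1}\sum_{j<2k}(2p)^j\le Cp^i(2p)^{2k}.
\]
As $2p^{1.45}<1$, this is exponentially small in $k$ when $i\ge0.9k$. The leaves with $i<0.9k$ form an exponentially small fraction of all leaves.

A leaf polled during the window sends at most one message more than the number of its state changes in the window. That number has mean at most $1$ and is independent of the polling. So at most $CN^{1-c}$ messages per window are sent on average.
\end{IEEEproof}

\section{Conclusion}

For large triangular networks with node failures and $u+d\le n^2\alpha(n)^2$, there are only two possibilities at a fixed margin of accuracy. Either a constant guess of the crossing bit is already within that margin, or improving on it by the margin takes as many messages, up to a constant factor, as announcing every change. Interaction, shared randomness, long messages and views of fixed radius do not alter this. In bits, the bound is tight up to a factor of order $\log(2/\eps)$, since the entropy rate of all the node states is $O(n^2\eps\log(2/\eps))$.

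The conclusion rests on the convergence in \eqref{keyvar}, which says that the cube $I(n)^3$ of the number of pivotal nodes outgrows the number of nodes. In the diamond network the opposite holds, as $(2p)^3<2$, and the overhead is polynomially smaller.

Several questions remain. Our lower bounds cover relayed messages, but the matching upper bound counts a broadcast as one message, so we have not determined the cost in hops. The order of the overhead for $\eps$ above $n^2\alpha(n)^2$ is also not determined here. Finally, Lemma \ref{lem:response} and Corollary \ref{cor:general} hold for any topology, but we have carried out the geometric estimates only for the triangular lattice.

\appendices

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}

We begin with a standard observation that goes back to \cite{Kes}. Let $y$ be pivotal for $A(x;k,l)$, and suppose that the event holds when $y$ is open; the other case is symmetric. Choose four alternating arms. One of the open arms passes through $y$, and the sector between the closed arms that contains it has no open crossing avoiding $y$. By planar duality, $y$ is joined to each closed arm by a closed path. Hence:
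\begin{itemize}
\item[(G)] Four alternating arms lead from $y$ to the boundary of the annulus. Three of them can be made to end on whichever boundary component we choose.
\end{itemize}

\begin{IEEEproof}[Proof of Lemma \ref{lem:stable}]
On the event in question, take $\sigma\in A(x;1,L)$ between $\omega^-$ and $\omega^+$. Change its states in $\Lambda_l(x)$ to those of $\omega$, one at a time. The final configuration is not in $A(x;1,L)$. So some $y$ with $\omega^-(y)\ne\omega^+(y)$, at a distance $j\in[1,l]$ from $x$, is pivotal for $A(x;1,L)$ in an intermediate configuration. By (G), the four events
\[
\{\omega^-(y)\ne\omega^+(y)\},\quad W(y;1,\lfloor j/3\rfloor),\quad W(x;1,\lfloor j/3\rfloor),\quad W(x;2j,L)
\]
all occur. They depend on disjoint sets of nodes, and the first has probability at most $2K/I(n)$. By (F1) and (F2), their intersection has probability at most $C_K\,\alpha(j)\alpha(L)/I(n)$. There are $8j$ nodes at distance $j$ from $x$, and $\sum_{j\le l}j\alpha(j)\le CI(l)$ by (F1).
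\end{IEEEproof}

\section{Proof of Lemma \ref{lem:noise}}

Constants in this appendix may depend on $K$. We first extend (F4) to the critical window, with some loss in the exponent.

\begin{lemma}\label{lem:nearcrit}
Under \eqref{window}, $\pi^p_{k,l}(s)\le C(k/l)^{11/5}$ whenever $\ell(s)\le k\le l\le n$.
\end{lemma}

\begin{IEEEproof}
By (F1) and (F4) we can fix an integer $H\ge4$ such that
\[
\pi^{1/2}_{j,Hj-1}(s)\le\tfrac12H^{-11/5}\qquad\text{for all }j\ge\ell(s).
\]
Let $Hj\le n$, and consider $A:=A(0;j,Hj-1)$ at a density between $1/2$ and $p$. Let $y$ be a node at distance $i$ from the complement of the annulus. One boundary component is at distance at least $j$ from $y$. If $y$ is pivotal, (G) gives $A(y;1,i-1)$. When $i\le j$ it also gives three disjoint arms, not all in the same state, across $\Lambda_j(y)\setminus\Lambda_{i-1}(y)$. There are at most $Cj$ nodes for each $i$. By (F1) and (F2), the expected number of pivotal nodes is at most
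\[
Cj\sum_{i\le Hj}\alpha(i)(i/j)^{1/2}\le Cj\,\alpha(j)\sum_{i\le Hj}(j/i)^{4/5}\le CI(j).
\]

Couple all densities through uniform labels. As the density moves from $1/2$ to $p$, the expected number of changes of $\ind_A$ is the integral of the expected number of pivotal nodes. It is thus at most $CI(j)/I(n)$. Applying this to the original and to the resampled labels, we obtain
\[
\pi^p_{j,Hj-1}(s)\le\pi^{1/2}_{j,Hj-1}(s)+CI(j)/I(n)\le H^{-11/5}
\]
for $\ell(s)\le j\le cn$, with $c$ small enough. Multiply these bounds over the disjoint annuli given by $j=k,Hk,H^2k,\dots$, as long as $Hj\le\min\{l,cn\}$. Since $\min\{l,cn\}\ge cl$, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:noise}]
Put $L=\lfloor\rho n\rfloor$, $V=\Lambda_{n-L}$ and $s_0=\lambda/I(n)$. Averaging over the states in $D$ removes the Fourier modes that meet $D$. Hence
\[
\tE(h-\theta)^2=\sum_{S\ne\emptyset}(1-s_0)^{|S\cap V|}\hat f(S)^2
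\le\sum_{S\not\subseteq V}\hat f(S)^2+\sum_{\emptyset\ne S\subseteq V}(1-s_0)^{|S|}\hat f(S)^2 .
\]
The first sum on the right is the squared $L^2$ distance from $f$ to the functions of $X|_V$. It is at most the probability that the crossing events of $\Lambda_n$ and $V$ differ. By (F3) we can fix $\rho$ so that it is at most $a^2/2$.

For $x\in V$ we have $0\le\partial_xf\le\ind_{A(x;1,L)}$. Integrating \eqref{fourier}, we see that the second sum is at most
\[
Cn^2\int_{s_0}^1\pi^p_{1,L}(s)\,ds .
\]
By (F1), $\ell(s_0)\le1+C\lambda^{-5/4}n$, which is less than $L$ for large $\lambda$ and $n$. Let $j$ be a power of two, and let $s\ge s_0$ satisfy $j\le\ell(s)<2j$. Then $s\le C/I(j)$ by \eqref{dyadic}. Splitting the annulus at $\ell(s)$ and using (F2) and Lemma \ref{lem:nearcrit} gives $\pi^p_{1,L}(s)\le C\alpha(j)(j/L)^{11/5}$. The second sum is therefore at most
\[
Cn^2\sum_{j\le\ell(s_0)}j^{-2}(j/L)^{11/5}\le C\rho^{-2}\bigl(\ell(s_0)/L\bigr)^{1/5},
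\]
where $j$ runs over powers of two. This is at most $a^2/2$ if we take first $\lambda$ and then $n$ large. The Cauchy--Schwarz inequality gives $\tE|h-\theta|\le a$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Gal} R.~G. Gallager, ``Basic limits on protocol information in data communication networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.

\bibitem{AK} O.~Ajanki and A.~Knowles, ``Connection state overhead in a dynamic linear network,'' arXiv:cs/0510077, 2005.

\bibitem{Cika} A.~Cika, M.-A. Badiu, J.~P. Coon and S.~Etemadi Tajbakhsh, ``Entropy rate of time-varying wireless networks,'' arXiv:1811.02851, 2018.

\bibitem{SS} O.~Schramm and J.~E. Steif, ``Quantitative noise sensitivity and exceptional times for percolation,'' \emph{Ann. of Math.}, vol.~171, 2010.

\bibitem{PSSW} Y.~Peres, O.~Schramm, S.~Sheffield and D.~B. Wilson, ``Random-turn Hex and other selection games,'' \emph{Amer. Math. Monthly}, vol.~114, 2007.

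\bibitem{OS} R.~O'Donnell and R.~A. Servedio, ``Learning monotone decision trees in polynomial time,'' \emph{SIAM J. Comput.}, vol.~37, 2007.

\bibitem{BHO} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

\bibitem{GP} P.~Galicza and G.~Pete, ``Sparse reconstruction in spin systems I: iid spins,'' arXiv:2010.10483, 2020.

\bibitem{CMY} G.~Cormode, S.~Muthukrishnan and K.~Yi, ``Algorithms for distributed functional monitoring,'' \emph{ACM Trans. Algorithms}, vol.~7, 2011.

\bibitem{HYZ} Z.~Huang, K.~Yi and Q.~Zhang, ``Randomized algorithms for tracking distributed count, frequencies, and ranks,'' arXiv:1108.3413, 2011.

\bibitem{GPS1} C.~Garban, G.~Pete and O.~Schramm, ``The Fourier spectrum of critical percolation,'' \emph{Acta Math.}, vol.~205, 2010.

\bibitem{GPS2} C.~Garban, G.~Pete and O.~Schramm, ``The scaling limits of near-critical and dynamical percolation,'' \emph{J. Eur. Math. Soc.}, vol.~20, 2018; arXiv:1305.5526.

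\bibitem{GPS3} C.~Garban, G.~Pete and O.~Schramm, ``The scaling limits of the Minimal Spanning Tree and Invasion Percolation in the plane,'' \emph{Ann. Probab.}, vol.~46, 2018; arXiv:1309.0269.

\bibitem{TV} V.~Tassion and H.~Vanneuville, ``Noise sensitivity of percolation via differential inequalities,'' \emph{Proc. London Math. Soc.}, vol.~126, 2023; arXiv:2011.04572.

\bibitem{SW} S.~Smirnov and W.~Werner, ``Critical exponents for two-dimensional percolation,'' \emph{Math. Res. Lett.}, vol.~8, 2001.

\bibitem{Nol} P.~Nolin, ``Near-critical percolation in two dimensions,'' \emph{Electron. J. Probab.}, vol.~13, 2008.

\bibitem{Kes} H.~Kesten, ``Scaling relations for 2D-percolation,'' \emph{Comm. Math. Phys.}, vol.~109, 1987.

\bibitem{DSV} M.~Damron, A.~Sapozhnikov and B.~V\'agv\"olgyi, ``Relations between invasion percolation and critical percolation in two dimensions,'' \emph{Ann. Probab.}, vol.~37, 2009.

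\bibitem{SSm} O.~Schramm and S.~Smirnov, ``On the scaling limits of planar percolation,'' \emph{Ann. Probab.}, vol.~39, 2011.

\bibitem{Pea} J.~Pearl, ``Asymptotic properties of minimax trees and game-searching procedures,'' \emph{Artificial Intelligence}, vol.~14, 1980.

\end{thebibliography}

\end{document}
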